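\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The Exact Suboptimality of the Value of Information Index\\ for Constant-Gain Remote Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Abstract}
A network node queues stale and noisy measurements of a stationary scalar Gauss Markov process with coefficient $0<|a|<1$, and forwards them to a filter with a constant gain $0<K<1$. Singh, Kamath and Kumar proposed a \emph{value of information} index for this system, and stated that it minimizes the cumulative squared error when $K\le(1-a^2)/a^2$. We consider schedulers that, like theirs, never idle and do not read the measured values. We show that the index is optimal for no pair $(a,K)$, and we find its exact competitive ratio, over all arrival and channel sequences, for every pair. The supremum of this ratio under their condition is $3$. Multiplying the sensor noise term of the index by $K/(2-K)$ lowers the supremum to $4/3$, and no online policy, randomized or not, has a smaller supremum. When $a^2K(2-K)/(1-a^2)\ge 5/2$, the corrected index has exactly the best competitive ratio of any online policy. For every $(a,K)$, the amount by which its ratio exceeds $1$ is within an absolute constant factor of the least possible.

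\section{Introduction}\label{sec:intro}
A monitor that is fed by several sensors over one link often has to choose between a recent measurement and an accurate one. The age of information~\cite{kaul} does not settle this choice, since it ignores accuracy. Singh, Kamath and Kumar~\cite{skk} gave an appealing rule for a Gauss Markov process $x(t+1)=ax(t)+w(t)$ that is tracked with a constant gain $K$. The rule adds the variance due to a packet's staleness to the variance due to its sensor, and transmits the packet with the smallest sum. Their main result states that this Index Policy is optimal for every arrival process, provided that the process and the filter are stable and
\begin{align}\label{eq:assump}
K\le (1-a^2)/a^2 .
\end{align}

The index leaves out two effects.
\begin{enumerate}
\item The filter averages past packets with weights $K(1-K)^j$, whose squares add up to $K/(2-K)$. Independent sensor noises are attenuated by this factor. Errors due to staleness need not be, since stale packets miss the same recent disturbances. Ma and Zhou~\cite{mazhou} pointed out that this correlation is absent from the error recursion of~\cite{skk}.
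\item A poor packet does the most harm when it is the last one before a pause in deliveries, since nothing then overwrites it. Serving the best packet first moves poor packets toward that position.
\end{enumerate}

How much do these effects cost, and how much of the loss can a better scheduler recover? We answer both questions for schedulers that never idle and do not read the measured values. Our measure is the competitive ratio, i.e., the worst ratio between the error of a policy and that of the best schedule chosen with knowledge of all arrivals and channel states.

The two effects give rise to explicit constants $R$ and $\Gamma$, and the competitive ratio of the Index Policy is exactly $\max\{R,\Gamma\}$ (Theorem~\ref{th:idx}). No online policy avoids the second effect: each has a ratio of at least $\Gamma$ (Theorem~\ref{th:lower}). The first effect can be reduced by discounting the sensor variance in the index by $K/(2-K)$ (Theorem~\ref{th:cor}). On the region~\eqref{eq:assump}, this one change brings the supremum of the ratio from $3$ down to $4/3$, which is the best possible. When $a^2K(2-K)/(1-a^2)\ge5/2$, the corrected index meets the lower bound $\Gamma$ exactly.

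\section{Related Works}
The age metric was studied in a queueing setting in~\cite{kaul}, and sample-path arguments for serving the freshest packet first appear in~\cite{bedewy}. Index policies that decide which of several Gauss Markov processes to sample are developed in~\cite{ornee}. The relation between the value and the age of information in feedback control is examined in~\cite{soleymani}.

Our model is that of~\cite{skk}. So is the observation that indices of this form order the packets in a way that does not change with time. The closest later work is that of Ma and Zhou~\cite{mazhou}. They derive the error recursion with the missing correlation term, note that~\cite{skk} underestimates the error, and propose a sliding-window dynamic program, which they evaluate by simulation. The error formula in our Lemma~\ref{lemma:error} is a rearrangement of their recursion, with slots without a delivery included. They give no bound on the loss of the Index Policy, no worst-case guarantee for a fixed window, and no lower bound for online policies.

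Competitive ratios for the age itself have been studied under adversarial channels~\cite{banerjee} and under arbitrary arrivals~\cite{saurav}. There, delivering an obsolete packet never increases the age. Here it can increase the error, and our lower bound $\Gamma$ comes from this difference. The general tools that we use, namely interchange arguments, potential functions and pairs of indistinguishable inputs, are standard; see~\cite{borodin} for the last two.

\section{Setup}
Time-slots are numbered $t\in[1,T]$. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. Throughout, $0<|a|<1$ and $0<K<1$.

\emph{Process and Packets}: The process $x(t+1)=ax(t)+w(t)$, $t\in\mathbb{Z}$, is stationary, and the $w(t)$ are i.i.d.\ zero mean Gaussian with variance $\sigma^2>0$. We choose units so that $\E x^2(t)=1$, i.e., $\sigma^2=1-a^2$. A packet $\psi$ has a generation time $t_\psi\in\mathbb{Z}$, and joins the queue at the start of some slot $t\ge\max\{1,t_\psi\}$. Its content $y_\psi$ is $x(t_\psi)$ plus an independent zero mean Gaussian noise of variance $r_\psi\ge0$. Its age is $\tau_\psi(t)=t-t_\psi$. A packet that arrives with age $0$ is called \emph{fresh}.

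\emph{Network Node}: As in~\cite{skk}, the node transmits one packet in every slot in which its queue is nonempty. If the channel is on, the packet is delivered and leaves the queue. Otherwise it stays. The queue length does not depend on which packets are chosen, and hence neither does the set $\cB\subseteq[1,T]$ of slots with a delivery. Let $\cE=[1,T]\setminus\cB$, and let $N(s,t)$ be the number of slots of $\cB$ strictly between $s$ and $t$.

\emph{Filtering}: Let $\hat x(1)=0$, and let $\hat x(t+1)=a\hat x(t)$ for $t\in\cE$. If $\psi=\psi(t)$ is delivered in slot $t\in\cB$, then
\begin{align}\label{eq:filter}
\hat x(t+1)=a\hat x(t)+aK\big(a^{\tau_\psi(t)}y_\psi-\hat x(t)\big).
\end{align}
This is the form of the filter from which the index is derived in~\cite[eq.~(32)]{skk}. The error is $e(t)=x(t)-\hat x(t)$.

\emph{Policies and Cost}: An \emph{instance} $\cI$ consists of the horizon, the channel states, and a finite list of packets with their generation times, arrival slots and variances. The number of sources is not restricted. A \emph{schedule} names the packet that is transmitted in each slot. It does not depend on the process or on the values $y_\psi$. Its cost is
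\begin{align*}
J=\sum_{t=1}^T\E\, e^2(t),
\end{align*}
and $J^\star(\cI)$ is the least cost of a schedule. An \emph{online policy} $\pi$ decides using $a$, $K$, $T$, the times and variances of the packets that have arrived, the past channel states, and private randomness. With $J(\pi,\cI)$ denoting its expected cost, we set
\begin{align*}
\CR(\pi)=\sup_{\cI}\frac{J(\pi,\cI)}{J^\star(\cI)},\qquad \CR^\star=\inf_\pi\CR(\pi).
\end{align*}

An upper bound on $\CR(\pi)$ holds for each instance. It therefore also holds in expectation for random arrivals and channels that are independent of the process and the sensor noises. Our lower bounds need only a channel that is always on. Those on $\CR^\star$ concern policies that, like the Index Policy, are not told the law of the arrivals.

\emph{Parameters}: Let $\alpha=a^2$, $\eps=1-\alpha$, $q=1-K$, $b=q^2$, and
\begin{gather*}
\kappa=\frac{\alpha K}{\eps},\qquad m=\kappa(2-K),\\
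\rho=\frac{K}{2-K},\qquad c=\frac{\kappa}{1+\kappa}.
\end{gather*}
Condition~\eqref{eq:assump} reads $\kappa\le1$. We will often use the identities
\begin{gather}
1-\alpha b=\eps(1+m),\qquad 1-\alpha q=\eps(1+\kappa),\notag\\
\alpha K^2=\eps m\rho,\qquad 2\alpha Kq=\eps m(1-\rho)=2\eps\kappa q.\label{eq:ident}
\end{gather}
Our results are stated in terms of the three constants
\begin{gather}
R=\frac{1+m}{1+\rho m},\qquad
\Gamma=\max_{n=0,1,\ldots}\frac{(1+m)\alpha^n}{1+m(\alpha b)^n},\label{eq:RGamma}\\
R_c=\Big(1-\frac{2\kappa qc}{2+m}\Big)^{-1}.\label{eq:Rc}
\end{gather}
Their elementary properties are collected in Lemma~\ref{lemma:const} in the Appendix. In particular, $\Gamma\ge\max\{1,m/2\}$ and $1<R_c<R$.

\section{Two Index Based Policies}
For a packet $\psi$, define
\begin{align*}
f_\psi(t)=\alpha^{\tau_\psi(t)},\qquad g_\psi(t)=\alpha^{\tau_\psi(t)}r_\psi .
\end{align*}
The process noise and sensing noise terms of~\cite{skk} are $W^2_{p,\psi}=\alpha K^2(1-f_\psi)+\sigma^2$ and $W^2_{s,\psi}=\alpha K^2g_\psi$.

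\begin{definition}
The \emph{Index Policy} $\pi_{idx}$ of~\cite{skk} transmits a packet with the least $W^2_{p,\psi}+W^2_{s,\psi}$, i.e., with the largest $f_\psi-g_\psi$. The \emph{Corrected Index Policy} $\pi_{cor}$ transmits a packet with the least
\begin{align*}
W^2_{p,\psi}+\frac{K}{2-K}\,W^2_{s,\psi},
\end{align*}
i.e., with the largest $f_\psi-\rho g_\psi$. Ties are broken arbitrarily.
\end{definition}

Both $f_\psi-g_\psi$ and $f_\psi-\rho g_\psi$ equal $\alpha^t$ times a number that depends only on the packet. Either policy can thus be run with a single priority queue.

We next put the cost of a schedule in a convenient form. For a real sequence $h=(h_t)_{t\in\cB}$, let $Z_1[h]=0$ and
\begin{align}\label{eq:Z}
Z_{t+1}[h]=\begin{cases}\alpha b\,Z_t[h]+\eps m\,h_t,& t\in\cB,\\ \alpha Z_t[h],& t\in\cE.\end{cases}
\end{align}
Then $Z_t[h]$ is linear and nondecreasing in $h$. Put
\begin{align*}
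G_s=\eps\sum_{t=s+1}^{T}\alpha^{t-s-1}b^{N(s,t)},
\end{align*}
and let $G^{\cE}_s$ be the part of this sum in which $t\in\cE$. Solving~\eqref{eq:Z} gives
\begin{align}
S[h]&:=\sum_{t=1}^TZ_t[h]=m\sum_{s\in\cB}G_sh_s,\notag\\
S^{\cE}[h]&:=\sum_{t\in\cE}Z_t[h]=m\sum_{s\in\cB}G^{\cE}_sh_s.\label{eq:S}
\end{align}
Given a schedule, write $f_t=f_{\psi(t)}(t)$ and $g_t=g_{\psi(t)}(t)$ for $t\in\cB$. With sums taken over $s\in\cB$, $s<t$, define
\begin{align}
C_t&=\sum\nolimits_s Kq^{N(s,t)}f_{\psi(s)}(t),\notag\\
d_t&=\sum\nolimits_s Kq^{N(s,t)}\big(f_{\psi(s)}(t)-f_t\big)^+,\quad t\in\cB.\label{eq:d}
\end{align}
Thus $d_t>0$ only if $\psi(t)$ is older than a packet that was delivered before it. The following is proved in the Appendix.

\begin{lemma}\label{lemma:error}
For every schedule, $\E e^2(t)=1-Z_t[k]$, and hence
\begin{align}\label{eq:cost}
J=T-S[k],\quad\mbox{where } k_t=f_t-\rho g_t+(1-\rho)d_t .
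\end{align}
We have $C_{t+1}=\alpha(qC_t+Kf_t)$ for $t\in\cB$, and $C_{t+1}=\alpha C_t$ for $t\in\cE$. Moreover,
\begin{gather}
0\le d_t\le(1-f_t)C_t,\label{eq:dbound}\\
\frac{\kappa}{m}Z_t[f]\le C_t\le c,\qquad Z_t[1]\le\frac{m}{1+m}.\label{eq:Cbound}
\end{gather}
\end{lemma}

In particular, $0\le f_t+(1-\rho)d_t\le1$. It follows that $k_t\le1$, with equality for a noiseless packet of age $0$, and that
\begin{align}\label{eq:noisepart}
\rho S[g]\le J\le T+\rho S[g].
\end{align}

Three packets suffice to show that $\pi_{idx}$ is not optimal.

\begin{example}\label{ex:small}
Let $T=3$, with the channel on in slot $2$. Two fresh noiseless packets arrive in slot $1$. A fresh packet with variance $r\in(\eps,\eps/\rho)$ arrives in slot $2$. In that slot $\pi_{idx}$ sends an old packet, because $\alpha>1-r$. Both choices have $d_2=0$, so the old packet gives $k_2=\alpha$ and the new one gives $k_2=1-\rho r>\alpha$. By~\eqref{eq:cost}, the new packet is strictly better. Thus Lemma~1 and Corollary~1 of~\cite{skk} fail for every $(a,K)$ in our range and every positive link reliability.
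\end{example}

To bound the loss of a priority rule, we start from a familiar interchange property. Here and below, primed quantities refer to an arbitrary second schedule $\pi'$ for the same instance.

\begin{lemma}\label{lemma:exchange}
Give each packet a fixed priority $u_\psi$, and let $\pi$ always transmit a packet of largest priority. If the weights $H_s\ge0$ are nonincreasing in $s$ and the function $\chi$ is nondecreasing, then
\begin{align*}
\sum_{s\in\cB}H_s\,\chi(u_{\psi(s)})\ge\sum_{s\in\cB}H_s\,\chi(u_{\psi'(s)}).
\end{align*}
\end{lemma}
\begin{proof}
Fix a threshold, and call a packet high if its priority exceeds the threshold. By induction on $t$, $\pi$ has delivered at least as many high packets by slot $t$ as $\pi'$ has. Indeed, in a slot of $\cB$, either $\pi$ delivers a high packet, or it has already delivered all the high packets that have arrived. Since this holds for every threshold, the sorted list of priorities delivered by $\pi$ up to slot $t$ dominates that of $\pi'$ term by term. The partial sums of $\chi(u_{\psi(s)})-\chi(u_{\psi'(s)})$ are therefore nonnegative, and summation by parts gives the claim.
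\end{proof}

The weights that occur in our cost are $\alpha^sG_s$, and these can increase before a pause in deliveries. The next lemma charges the resulting loss to the slots of $\cE$.

\begin{lemma}\label{lemma:loss}
Fix $\theta\ge0$, and let $\pi$ always transmit a packet with the largest $f_\psi-\theta g_\psi$. Put $h=f-\theta g$ and $h'=f'-\theta g'$. Then
\begin{align*}
S[h^+]&\ge S[h'^+]-(1-1/\Gamma)\,S^{\cE}[h'^+],\\
S[h^-]&\le\Gamma\,S[h'^-].
\end{align*}
\end{lemma}
\begin{proof}
Let $1\le i\le j\le T$, $n=j-i$ and $\xi=(\alpha b)^n$. Since $G_{s-1}\ge\eps+\alpha bG_s$, with equality for $s\in\cB$, we have
\begin{align}\label{eq:Gi}
G_i\ge\frac{1-\xi}{1+m}+\xi G_j .
\end{align}
The numbers $\omega_t=\alpha^{t-j-1}b^{N(j,t)}$ start at $\omega_{j+1}=1$. The difference $\omega_t-\omega_{t+1}$ equals $\eps(1+m)\omega_t$ for $t\in\cB$, and $\eps\omega_t$ for $t\in\cE$. Summing over $t\in[j+1,T]$ gives
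\begin{align*}
1\ge(1+m)(G_j-G_j^{\cE})+G_j^{\cE}.
\end{align*}
Multiply this by $(1-\xi)/(1+m)$ and use it in~\eqref{eq:Gi}. By the definition of $\Gamma$,
\begin{align*}
G_i&\ge G_j-G_j^{\cE}+\frac{1+m\xi}{1+m}\,G_j^{\cE}\\
&\ge\alpha^n\big(G_j-(1-1/\Gamma)G_j^{\cE}\big).
\end{align*}
Hence the nonincreasing weights $H_j=\min_{i\le j}\alpha^iG_i$ satisfy
\begin{align*}
\alpha^jG_j\ge H_j\ge\alpha^j\big(G_j-(1-1/\Gamma)G^{\cE}_j\big)\ge\alpha^jG_j/\Gamma .
\end{align*}
Now $h_s=\alpha^su_{\psi(s)}$, where $u_\psi=\alpha^{-t_\psi}(1-\theta r_\psi)$. Lemma~\ref{lemma:exchange}, applied with $\chi(u)=u^+$ and with $\chi(u)=-u^-$, yields
\begin{align*}
S[h^+]&\ge m\sum\nolimits_s H_su^+_{\psi(s)}\ge m\sum\nolimits_s H_su^+_{\psi'(s)},\\
S[h^-]&\le\Gamma m\sum\nolimits_s H_su^-_{\psi(s)}\le\Gamma m\sum\nolimits_s H_su^-_{\psi'(s)}.
\end{align*}
The bounds on $H_s$ and~\eqref{eq:S} now give both claims.
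\end{proof}

\section{Suboptimality of Index Policy}
We first bound what any online policy can achieve.

\begin{theorem}\label{th:lower}
Every online policy $\pi$, possibly randomized, satisfies
\begin{align*}
\mbox{(a)}\quad&\CR(\pi)\ge\Gamma,\\
\mbox{(b)}\quad&\CR(\pi)\ge1+q\kappa^2\max\Big\{\frac{\eps^2}{6},\frac{10^{-10}}{(1+m)^2}\Big\},
\end{align*}
even if the channel is always on.
\end{theorem}
\begin{proof}
Part (b) is proved in the Appendix; we have not tried to optimize its constants. For (a), we may assume that $\CR(\pi)<\infty$. Fix $n\ge1$ and $T\ge n+2$. For $\ell\in\{n,T\}$, the instance $\cI_\ell$ has one fresh packet $\psi_0$ of variance $r$ in slot $1$, and one fresh noiseless packet in each of the slots $1,\ldots,\ell$. If $\psi_0$ is delivered in slot $s$, then by~\eqref{eq:noisepart} the cost exceeds $\rho mr\alpha^{s-1}G_s$ by an amount in $[0,T]$.

The two instances agree up to slot $n$. So the probability $\beta$ that $\pi$ sends $\psi_0$ by slot $n$ is the same in both. In $\cI_T$ the packet $\psi_0$ need never be sent, and thus $J^\star(\cI_T)\le T$. Since $G_s\ge\eps$ for $s\le n$,
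\begin{align*}
\beta\,\rho mr\alpha^{n-1}\eps\le T\,\CR(\pi).
\end{align*}
Therefore $\beta\to0$ as $r\to\infty$.

In $\cI_n$ we have $\cB=[1,n+1]$. With probability $1-\beta$, the policy is left with $\psi_0$ alone in slot $n+1$ and has to send it. A schedule that knows the instance can send it in slot $1$. Letting $r\to\infty$ gives $\CR(\pi)\ge\alpha^nG_{n+1}/G_1$. Now let $T\to\infty$. Then $G_{n+1}\to1$. Since~\eqref{eq:Gi} is an equality for $i=1$ and $j=n+1$, we get $G_1\to(1+m(\alpha b)^n)/(1+m)$. Maximizing over $n$ proves (a).
\end{proof}

We can now determine the loss of the Index Policy exactly.

\begin{theorem}\label{th:idx}
For all $0<|a|<1$ and $0<K<1$,
\begin{align*}
\CR(\pi_{idx})=\max\{R,\Gamma\}.
\end{align*}
\end{theorem}
\begin{proof}
\emph{Lower bound}: By Theorem~\ref{th:lower}, it suffices to approach $R$. Take two sources, each supplying one packet per slot. The packets of the first are noiseless and arrive with age $L$. Those of the second are fresh and have variance $1$. Let the channel be on with probability $p$, independently in each slot.

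The value $f_\psi-g_\psi$ is positive for the first source and zero for the second, so $\pi_{idx}$ serves only the first. Then $f_t\le\alpha^L$ and $d_t\le C_t\le\alpha^L$, whence $\E e^2(t)\ge1-2\alpha^L$. The policy that always sends the newest packet of the second source has $f_t=g_t=1$ and $d_t=0$, so that $k_t=1-\rho$. By~\eqref{eq:Z}, $\E Z_t[1]\to pm/(1+pm)$. As $T,L\to\infty$, the ratio of the two costs therefore tends to
\begin{align}\label{eq:Rp}
\frac{1+pm}{1+\rho pm}.
\end{align}
For $p=1$ this is $R$.

\emph{Upper bound}: Let $\pi'$ be any schedule, with cost $J'$, and use the notation of Lemma~\ref{lemma:loss} with $\theta=1$. For $\pi_{idx}$ we have $k\ge f-\rho g\ge h^+-\rho h^-$. So by~\eqref{eq:cost} and Lemma~\ref{lemma:loss}, its cost satisfies
\begin{align}\label{eq:up1}
J\le T-S[h'^+]+\Big(1-\frac1\Gamma\Big)S^{\cE}[h'^+]+\Gamma\rho S[h'^-].
\end{align}
For $\pi'$, the bound $d'\le1-f'$ gives $k'\le1-\rho(1-h')$. Hence
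\begin{align}\label{eq:up2}
J'\ge T-S[1]+\rho S[1-h'^+]+\rho S[h'^-].
\end{align}
Define
\begin{gather*}
X=S[h'^+]/m,\qquad U=S[1-h'^+]/m,\\
Y=T-(1+m)(X+U).
\end{gather*}
Both $X$ and $U$ are nonnegative, since $0\le h'^+\le1$. Writing $z_t=Z_t[1]$, we have from~\eqref{eq:Z} that
\begin{align*}
\frac{z_{t+1}-z_t}{\eps}=m-(1+m)z_t-m(1-z_t)\mathbf{1}_{\{t\in\cE\}}.
\end{align*}
Sum this over $[1,T]$, and use $z_{T+1}\ge0=z_1$ and then $z_t\le m/(1+m)$. We obtain
\begin{align*}
mY\ge\sum_{t\in\cE}m(1-z_t)\ge\sum_{t\in\cE}z_t\ge S^{\cE}[h'^+].
\end{align*}
In particular $Y\ge0$. We also have $mX\ge S^{\cE}[h'^+]$. As $\Gamma\ge m/2$, these two bounds give $S^{\cE}[h'^+]\le\Gamma(X+Y)$. Thus~\eqref{eq:up1} and~\eqref{eq:up2} imply
\begin{align*}
J&\le\Gamma\big(X+Y+\rho S[h'^-]\big)+(1+m)U,\\
J'&\ge\big(X+Y+\rho S[h'^-]\big)+(1+\rho m)U .
\end{align*}
It follows that $J\le\max\{R,\Gamma\}J'$.
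\end{proof}

The loss~\eqref{eq:Rp} involves no adversary. The arrivals are periodic, the loss persists in the long-run average, and the better policy is the one that minimizes the age of information.

We also note that~\eqref{eq:assump} would not be sufficient even without the correlation term. Dropping that term amounts to setting $d_t=1-f_t$, which turns the cost into $T-S[1]+\rho S[1-f+g]$. By Lemma~\ref{lemma:loss} and the instances in Theorem~\ref{th:lower}(a), $\pi_{idx}$ minimizes this quantity on all instances if and only if $\Gamma=1$. By Lemma~\ref{lemma:const}, this means $K(2-K)\le(1-a^2)/a^2$. The same inequality occurs in the Appendix of~\cite{skk}, just before it is replaced by the weaker condition~\eqref{eq:assump}.

\section{Competitive Optimality of\\ Corrected Index Policy}
The corrected index accounts for every term of~\eqref{eq:cost} except $d_t$. A competing schedule can profit from $d_t$ only by delivering old packets after recent ones, and old packets have a cost of their own. The next lemma controls this profit and the loss in Lemma~\ref{lemma:loss} together, so that the two do not compound.

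\begin{lemma}\label{lemma:potential}
Let $\gamma=\max\{R_c,\Gamma\}$ and $\delta=1-1/\gamma$. Every schedule satisfies
\begin{align*}
T-S[f]+\delta S^{\cE}[f]\le\gamma\big(T-S[f]-(1-\rho)S[d]\big).
\end{align*}
\end{lemma}
\begin{proof}
By~\eqref{eq:Rc} and $\Gamma\ge m/2$,
\begin{align}\label{eq:two}
2\kappa qc\le\delta(2+m),\qquad 1/\gamma\le2/m .
\end{align}
Write $Z_t=Z_t[f]$ and $D_t=(1-\rho)Z_t[d]$. After division by $\gamma$, the claim is that $\sum_{t=1}^TF_t\le0$, where
\begin{align*}
F_t=D_t-\delta(1-Z_t)+\frac{\delta}{\gamma}Z_t\mathbf{1}_{\{t\in\cE\}} .
\end{align*}
Consider the potential
\begin{align*}
\Psi_t=D_t+\delta Z_t+\frac{\delta}{\kappa}C_t .
\end{align*}
It is nonnegative, and $\Psi_1=0$. So it suffices to show that
\begin{align*}
\Delta_t:=\frac{\Psi_{t+1}-\Psi_t}{\eps}+(1+m)F_t\le0\quad\mbox{for all }t .
\end{align*}

\emph{Case $t\in\cB$}: By~\eqref{eq:ident}, \eqref{eq:Z} and Lemma~\ref{lemma:error},
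\begin{align*}
(D_{t+1}-D_t)/\eps&=2\kappa q\,d_t-(1+m)D_t,\\
(Z_{t+1}-Z_t)/\eps&=mf_t-(1+m)Z_t,\\
(C_{t+1}-C_t)/\eps&=\kappa f_t-(1+\kappa)C_t.
\end{align*}
Let $u=1-f_t$ and $v=C_t/c$, both of which lie in $[0,1]$. Then $d_t\le cuv$ by~\eqref{eq:dbound}, and so by~\eqref{eq:two}
\begin{align*}
\Delta_t&=2\kappa q\,d_t-\delta(1+m)u-\delta v\\
&\le\delta\big((2+m)uv-(1+m)u-v\big)\le0 .
\end{align*}

\emph{Case $t\in\cE$}: Here $\Psi_{t+1}=\alpha\Psi_t$, and thus
\begin{align*}
\Delta_t=mD_t+\delta\Big(mZ_t-\frac{C_t}{\kappa}+\frac{1+m}{\gamma}Z_t-1-m\Big).
\end{align*}
Using $C_t/\kappa\ge Z_t/m$ and $1/\gamma\le2/m$, we get
\begin{align*}
\Delta_t\le mD_t-\delta\,\frac{(1+m)^2}{m}\Big(\frac{m}{1+m}-Z_t\Big).
\end{align*}
On the other hand, \eqref{eq:dbound}, \eqref{eq:Cbound} and~\eqref{eq:two} give
\begin{align*}
0\le mD_t&=2\kappa q\,Z_t[d]\le2\kappa qc\,Z_t[1-f]\\
&\le\delta(2+m)\Big(\frac{m}{1+m}-Z_t\Big).
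\end{align*}
Since $m(2+m)\le(1+m)^2$, we conclude that $\Delta_t\le0$.
\end{proof}

\begin{theorem}\label{th:cor}
For all $0<|a|<1$ and $0<K<1$,
\begin{align*}
\Gamma\le\CR^\star\le\CR(\pi_{cor})\le\max\{R_c,\Gamma\}.
\end{align*}
\end{theorem}
\begin{proof}
Only the last inequality remains to be shown. Let $\gamma,\delta$ be as in Lemma~\ref{lemma:potential}, let $\pi'$ be any schedule, and use the notation of Lemma~\ref{lemma:loss} with $\theta=\rho$. For $\pi_{cor}$ we have $k\ge h=h^+-h^-$. So its cost satisfies
\begin{align*}
J\le T-S[h'^+]+\delta S^{\cE}[h'^+]+\gamma S[h'^-].
\end{align*}
Now $h'^+\le f'$ and $h'^-\le\rho g'$. The latter gives
\begin{align*}
-h'^++\gamma h'^-=-h'+(\gamma-1)h'^-\le-f'+\gamma\rho g'.
\end{align*}
Applying Lemma~\ref{lemma:potential} and~\eqref{eq:cost} to $\pi'$, we obtain
\begin{align*}
J&\le T-S[f']+\delta S^{\cE}[f']+\gamma\rho S[g']\\
&\le\gamma\big(T-S[f']-(1-\rho)S[d']+\rho S[g']\big)=\gamma J'.
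\end{align*}
\end{proof}

Together, the three theorems describe how far the Index Policy can be improved.

\begin{corollary}\label{cor:main}
Let $0<|a|<1$ and $0<K<1$.
\begin{enumerate}
\item With suprema over the pairs $(a,K)$ that satisfy~\eqref{eq:assump},
\begin{gather*}
\sup\CR(\pi_{idx})=3,\\
\sup\CR(\pi_{cor})=\sup\CR^\star=4/3 .
\end{gather*}
\item If $m\ge5/2$, then $\CR(\pi_{cor})=\CR^\star=\Gamma$.
\item There is an absolute constant $c_0$ such that, for all $(a,K)$,
\begin{align*}
0<\CR(\pi_{cor})-1\le c_0\,(\CR^\star-1).
\end{align*}
For $m\le1$, both differences lie within absolute constant factors of $q\kappa^2$, whereas $\CR(\pi_{idx})-1=2q\kappa/(1+\kappa K)$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use Lemma~\ref{lemma:const} throughout. If $\kappa\le1$, then $m<2$, so that $R<3$ and $R_c<4/3$. Also $\Gamma\le4/3$, with equality at $a^2=2/3$, $K=1/2$. For $\kappa=1$ we have $R=(3-K)/(1+K)$, which tends to $3$ as $K\to0$. This proves 1). Part 2) holds because $R_c\le\Gamma$ for $m\ge5/2$.

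The inequality in 3) follows from 2) when $m\ge5/2$. When $m<5/2$, compare $\CR(\pi_{cor})-1\le\max\{q\kappa^2,\Gamma-1\}$ with the two parts of Theorem~\ref{th:lower}. For the last statement, note that $\Gamma=1$ when $m\le1$, and that $R-1=2q\kappa/(1+\kappa K)$.
\end{proof}

\section{Multiple Processes Sharing a Link}
The work~\cite{skk} also considers several processes, each with its own queue and filter, where the queue to be served is drawn i.i.d.\ in each slot and the cost is the sum of the errors. Our upper bounds extend to this setting. In fact the access sequence may have any law, as long as it does not depend on the processes, the sensor noises or the choices of packets.

\begin{corollary}
Fix such an access rule, and suppose that every process has $0<|a_i|<1$ and $0<K_i<1$, and satisfies~\eqref{eq:assump}. Compare with the best non-idling selection of packets that uses the same access rule and does not read the measured values. Running $\pi_{cor}$ in every queue costs at most $4/3$ times as much, and running $\pi_{idx}$ costs at most $3$ times as much.
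\end{corollary}
\begin{proof}
Condition on the arrivals, the channel states and the access sequence. For process $i$, treat a slot given to another queue as one in which the channel is off. Apply Corollary~\ref{cor:main} to each process, add the costs, and take expectations.
\end{proof}

\section{Conclusion}
Among non-idling schedulers that do not read the measured values, the value of information index has competitive ratio exactly $\max\{R,\Gamma\}$. This approaches $3$ inside the region where the index was stated to be optimal. Discounting the sensor noise by $K/(2-K)$ keeps the same implementation and gives the best uniform guarantee on that region, namely $4/3$. It also gives the best competitive ratio whenever $m\ge5/2$.

Where $R_c>\Gamma$, we have determined $\CR^\star-1$ only up to a constant factor. Our bounds on $\CR^\star$ do not cover schedulers that may discard packets or read their contents, or unstable processes. Discarding seems the most interesting extension, since the instances behind $\Gamma$ rely on the obligation to transmit.

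\section{Appendix}
\subsection{Proof of Lemma~\ref{lemma:error}}
Unrolling~\eqref{eq:filter} gives
\begin{align*}
\hat x(t)=\sum_{s\in\cB,\,s<t}Kq^{N(s,t)}\,\tilde y_{\psi(s)},\qquad \tilde y_\psi:=a^{\tau_\psi(t)}y_\psi .
\end{align*}
Since $\E x(s)x(s')=a^{|s-s'|}$, we have $\E x(t)\tilde y_\psi=f_\psi(t)$ and $\E\tilde y_\psi^2=f_\psi(t)+g_\psi(t)$. For distinct packets, $\E\tilde y_{\psi_1}\tilde y_{\psi_2}=\min\{f_{\psi_1}(t),f_{\psi_2}(t)\}$.

Let $t\in\cB$ and $\zeta=x(t)-\tilde y_{\psi(t)}$. The covariances above give $\E\zeta^2=1-f_t+g_t$, $\E x(t)\zeta=1-f_t$ and $\E\hat x(t)\zeta=d_t$. By~\eqref{eq:filter},
\begin{align*}
e(t+1)=aq\,e(t)+aK\zeta+w(t),
\end{align*}
where $w(t)$ is independent of $e(t)$ and $\zeta$. Hence $P_t=\E e^2(t)$ satisfies
\begin{align*}
P_{t+1}={}&\alpha bP_t+\alpha K^2(1-f_t+g_t)+\eps\\
&+2\alpha Kq\,(1-f_t-d_t).
\end{align*}
The last term is the correlation identified in~\cite{mazhou}. By~\eqref{eq:ident}, this equation says that $1-P_{t+1}=\alpha b(1-P_t)+\eps mk_t$. For $t\in\cE$ we have $1-P_{t+1}=\alpha(1-P_t)$. As $P_1=1$, it follows that $1-P_t=Z_t[k]$.

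The recursion for $C_t$ is immediate from~\eqref{eq:d}. The bound~\eqref{eq:dbound} holds because $(v-f)^+\le v(1-f)$ for $v,f\in[0,1]$. The upper bounds in~\eqref{eq:Cbound} follow by induction, since $c=\alpha(qc+K)$ and since $m/(1+m)$ is the fixed point of $z\mapsto\alpha bz+\eps m$. Finally, $\eps m=\alpha(1-b)$ and $b\le q$, so
\begin{align*}
Z_t[f]=\sum_{s\in\cB,\,s<t}(1-b)b^{N(s,t)}f_{\psi(s)}(t)\le\frac{1-b}{K}\,C_t ,
\end{align*}
and $(1-b)/K=m/\kappa$.

\subsection{Proof of Theorem~\ref{th:lower}(b)}
The channel is always on. A \emph{blank} is a noiseless packet that arrives in slot $1$ with age at least $L$. We compute as if blanks had $f_\psi=0$. By~\eqref{eq:cost}, this changes the costs of all schedules by $O(\alpha^L)$, uniformly, and we let $L\to\infty$ at the end. Each instance below contains $T$ blanks. Thus $\cB=[1,T]$, and $J^\star\le T$ by~\eqref{eq:noisepart}.

Call $J-J^\star$ the regret of a schedule. We construct instances $\cI_1,\cI_2$ that agree up to some slot, such that the two regrets add up to at least $\Lambda$ whenever the two schedules agree up to that slot. An online policy then has expected regret at least $\Lambda/2$ on one of them, so that
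\begin{align}\label{eq:pair}
\CR(\pi)\ge1+\Lambda/(2T).
\end{align}

\emph{First construction}: Let $T=3$, so that $J=3-m(G_1k_1+\eps k_2)$. Put $\Lambda=\alpha^2K^2q=q\kappa^2\eps^2$. A fresh packet $\psi_0$ arrives in slot $1$, with its variance $r$ chosen so that $mG_1(\rho r-1)=\Lambda$. In $\cI_1$ a fresh noiseless packet arrives in slot $2$. In $\cI_2$ nothing else arrives.

Suppose that $\psi_0$ is sent first. Then $mG_1k_1=-\Lambda$ and $k_2\le1$. In $\cI_1$ one can have $(k_1,k_2)=(0,1)$, so the regret there is at least $\Lambda$.

Suppose instead that a blank is sent first. In $\cI_2$ we then have $k_1=0$ and $k_2\le0$, so $J\ge3$. Sending $\psi_0$ and then a blank gives $d_2=\alpha K$ and $m\eps k_2=2\Lambda$, and so costs $3-\Lambda$. The regret is again at least $\Lambda$.

By~\eqref{eq:pair}, $\CR(\pi)\ge1+q\kappa^2\eps^2/6$. This proves all of (b) if $\eps(1+m)>10^{-4}$.

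\emph{Second construction}: Suppose that $\eps(1+m)\le10^{-4}$. Let $n$ be the largest even integer with $n\eps(1+m)\le2\cdot10^{-4}$, and let $T=100n$. Then $n\ge2$, $n\eps(1+m)\ge10^{-4}$, and
\begin{align*}
(\alpha b)^T\ge1-T\eps(1+m)\ge0.98 .
\end{align*}
In slot $1$ there arrive $n$ fresh packets of variance $1/\rho$, which we call noisy. In $\cI_i$, $i=1,2$, a fresh noiseless packet arrives in every slot after $n_i:=i\,n$.

For $t>n_i$ the largest value $k_t=1$ can be attained whatever was sent before. For $t\le n_i$ we have $f_t-\rho g_t=0$. So the regret is at least the amount by which $m(1-\rho)\sum_{t\le n_i}G_td_t$ falls short of its maximum. By~\eqref{eq:d}, this quantity is a sum over the \emph{pairs} $s<t\le n_i$ such that a noisy packet is sent in slot $s$ and a blank in slot $t$. Such a pair contributes
\begin{align*}
2K^2\alpha^tq^{t-s}\sum_{l=0}^{T-t-1}(\alpha b)^l .
\end{align*}
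This lies between $0.96\cdot2K^2T$ and $2K^2T$, because $T-t\ge0.98\,T$ and $\alpha^tq^{t-s}(\alpha b)^l\ge(\alpha b)^T$.

Sending $n_i/2$ noisy packets and then $n_i/2$ blanks creates $n^2/4$ pairs in $\cI_1$ and $n^2$ pairs in $\cI_2$. Now suppose that $j$ noisy packets are sent in the first $n$ slots, and that $j'$ more are sent in the next $n$ slots of $\cI_2$. There are at most $j(n-j)$ pairs in $\cI_1$. In $\cI_2$ there are at most
\begin{align*}
j(2n-j-j')+j'(n-j')\le j(2n-j)+\tfrac14(n-j)^2 .
\end{align*}
The total is at most $\frac14n^2+\frac52jn-\frac74j^2\le\frac87n^2$. The two regrets therefore add up to at least
\begin{align*}
2K^2Tn^2\big(0.96\cdot\tfrac54-\tfrac87\big)\ge K^2Tn^2/10 .
\end{align*}
By~\eqref{eq:pair}, $\CR(\pi)\ge1+K^2n^2/20$. Since $Kn\ge10^{-4}\kappa/(1+m)$, part (b) follows.

\subsection{Some Useful Results}
\begin{lemma}\label{lemma:const}
The constants in~\eqref{eq:RGamma} and~\eqref{eq:Rc} have the following properties.
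\begin{enumerate}
\item $\Gamma\ge1$, with equality if and only if $m\le1$.
\item If $m\ge1$, then $\Gamma\ge m^{(m-1)/(m+1)}\ge m/2$.
\item If $\kappa\le1$, then $\Gamma\le4/3$. Equality holds at $\alpha=2/3$, $K=1/2$.
\item $1<R_c<R$, $R_c\le1+q\kappa^2$, and $R_c\le\frac{(2+m)^2}{4(1+m)}$.
\item If $m\ge5/2$, then $R_c\le\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A=1/\alpha$, so that $A-1=K/\kappa$ and $1-b=m(A-1)$. Then $1/\Gamma$ is the minimum, over integers $\nu\ge0$, of the convex function $\phi(\nu)=(A^\nu+mb^\nu)/(1+m)$. We have $\phi(0)=1$ and, for real $\nu$,
\begin{align*}
\phi(\nu+1)-\phi(\nu)=\frac{A-1}{1+m}\big(A^\nu-m^2b^\nu\big).
\end{align*}
This proves 1).

For 2), choose the real $\nu\ge0$ with $(A/b)^\nu=m^2$. Then $\phi(\nu)=\phi(\nu+1)=A^\nu/m$. The interval $[\nu,\nu+1]$ contains an integer, so $\Gamma\ge mA^{-\nu}$ by convexity. Since $\ln(1/b)\ge1-b\ge m\ln A$, we have $A^\nu\le m^{2/(m+1)}$. The last quantity is at most $2$, because $m^22^{-m}\le4/(e\ln2)^2<2$.

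For 3), we show by induction that $\phi(n)\ge1-y+y^2$, where $y=q^n$. This is clear for $n=0$. We have $\phi(n+1)=b\phi(n)+(A-1)A^n$. As $A\ge1+K$ and $nK\ge q(1-y)$,
\begin{align*}
\phi(n+1)&\ge q^2(1-y+y^2)+K\big(1+q(1-y)\big)\\
&=1-qy+q^2y^2 .
\end{align*}
Thus $\phi(n)\ge3/4$ for all $n$. At $\alpha=2/3$, $K=1/2$ we have $\kappa=1$ and $\phi(1)=3/4$.

For 4), note that
\begin{align*}
0<1-\frac1{R_c}=\frac{2q\kappa^2}{(1+\kappa)(2+m)}<\frac{2q\kappa}{1+m}=1-\frac1R .
\end{align*}
Since $\kappa m\ge2q\kappa^2$, we have $(1+\kappa)(2+m)-2q\kappa^2\ge2$, and so $R_c-1\le q\kappa^2$. Since $4q\kappa^2\le m^2$ and $2(1+\kappa)\ge2+m$, we have $1-1/R_c\le m^2/(2+m)^2$, which is the last bound.

For 5), let $\Phi(m)=(2+m)^2/(4(1+m))$, a convex function. If $m\ge10/3$, then $m^2-2m-4\ge0$, which is equivalent to $\Phi(m)\le m/2$. On $[5/2,10/3]$, part 2) gives $\Gamma\ge m^{3/7}$, a concave function, so it suffices to compare at the endpoints. There $\Phi(5/2)<1.45<(5/2)^{3/7}$ and $\Phi(10/3)<1.65<(10/3)^{3/7}$.
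\end{proof}

\end{document}
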